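# Linear-Phase FIR Filters Below $L_1$: Unique Half-Band Optima, the Maximally Flat Limit, and Exponentially Small Ripple

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies linear-phase low-pass filters that minimize the unweighted $L_p$ error in the nonconvex range $0<p<1$. For half-band filters of any order and transition band, we prove that there is exactly one local minimizer. It depends analytically on $p$ and joins the $L_1$ filter to the maximally flat filter, which is its limit as $p\to0$. For an arbitrary fixed cutoff with no prescribed transition band, we determine the asymptotic shape of every globally optimal filter of order $2M$ as $p\to0$ and $pM\to\infty$. The peak ripple, which bounds the Gibbs overshoot, is $(\gamma+o(1))^{1/p}$, and the transition width is asymptotic to $4c/(pM)$. The constants $\gamma\approx0.35$ and $c\approx1.32$, and the whole error envelope, are given by a prolate spheroidal equation.**

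***Index Terms*—Gibbs phenomenon, half-band filters, maximally flat filters, nonconvex approximation, uniqueness.**

## I. Introduction

A low-pass filter of given length cannot have both very flat bands and a very sharp transition. The classical designs settle this conflict in different ways [2]. Minimax filters favor sharpness. The maximally flat filters of Herrmann [3], whose half-band members underlie the Daubechies wavelets [4], favor flatness. Least-squares filters, and $L_p$ filters with $p>2$ [5], lie in between. Maximal flatness stands apart from the other criteria, since it prescribes derivatives at two frequencies and does not refer to an error over the bands.

Grossmann and Eldar [1] proposed the $L_1$ criterion as a step toward the flat end. They characterized its optimum, computed the Hessian of the error, and gave a uniqueness criterion and a Newton method. Part of their motivation was the theorem of Moskona, Petrushev and Saff [6] that the $L_1$ Gibbs overshoot is much smaller than the least-squares one, although still positive. Later work established error localization for $L_1$ approximants [7], and showed that on suitable finite element meshes the overshoot disappears as $p$ decreases to $1$ [8].

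This raises the question of whether one can pass below $p=1$ and reach maximal flatness. The obstacle is the loss of convexity. For $p<1$, best approximants tend to interpolate, by a concavity argument going back to Motzkin and Walsh [9], but this does not identify the interpolation points or exclude false minima. The closest asymptotic result we know is that of Brevig, Chirre, Ortega-Cerdà and Seip [10]. They showed that the normalized constant for point evaluation of bandlimited $L_p$ functions has a limit as $p\to0$, and they bounded that limit. We know of no earlier uniqueness theorem or ripple asymptotics for step approximation with $p<1$.

We prove that the half-band problem has no false minima and that its solution tends to the maximally flat filter. For a general cutoff, we find the exact exponential rate at which the ripple disappears and the transition width that this costs.

Section II formulates the problem. Section III treats characterization, the maximally flat limit, the Hessian and uniqueness. Section IV gives the asymptotic shape of the optimal filter, and Section V states what remains open. The longer proofs are in the appendices.

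## II. Problem Formulation and Motivation

### A. Notations and Definitions

We write $x=\cos\omega$. A type-I filter of order $2M$, $M\ge1$, has amplitude $A(\omega)=P(x)$, where $P$ is a real polynomial of degree at most $M$. Given $0<\omega_1\le\omega_2<\pi$, the desired response $D$ is $1$ on the passband $[0,\omega_1]$ and $0$ on the stopband $[\omega_2,\pi]$. The union of the bands is $\Omega$, and the error is $E=A-D$. The letter $C$ denotes positive constants whose value may change.

A *node* is a zero of $P-1$ in $[\cos\omega_1,1]$ or of $P$ in $[-1,\cos\omega_2]$, counted with its multiplicity in $x$. For $1\le K\le M$, let $\mathcal C_K$ be the closed set of polynomials with $K$ passband nodes and $M+1-K$ stopband nodes. By Hermite interpolation, any two disjoint groups of such nodes determine one member of $\mathcal C_K$.

For $P\in\mathcal C_K$, Rolle's theorem accounts for all $M-1$ zeros of $P'$. They interlace with the nodes within each band. Hence there are no further nodes, and $P$ is monotone between the two groups.

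The *maximally flat filter* $H_K$ is the member of $\mathcal C_K$ with all its nodes at $\pm1$.

### B. The $L_p$ Design Problem

We minimize
$$J_p(P)=\int_\Omega|E(\omega)|^p\,d\omega. \tag{1}$$
This function is continuous and coercive, so it attains its minimum on every nonempty closed set of filters.

In the *half-band problem*, $M=2m-1$ and $\omega_2=\pi-\omega_1$, and $Q=2P-1$ is required to lie in the space $\mathcal O$ of odd polynomials of degree at most $2m-1$. Equivalently, $A(\omega)+A(\pi-\omega)=1$. Local minimality in this problem is understood within $\mathcal O$.

### C. Motivation

As $p\to0$, the normalized $L_p$ error tends to the geometric mean of $|E|$. A geometric mean rewards halving a small error as much as halving a large one. Small exponents should therefore favor flat bands over a sharp transition.

## III. The Mathematical Framework of $L_p$ Filters

### A. Characterization of the Optimal Filter

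*Theorem 1 (Characterization):* Let $0<p<1$. Every nonconstant local minimizer of (1) belongs to some $\mathcal C_K$. Every local minimizer of the half-band problem belongs to $\mathcal C_m$.

*Proof:* We use the concavity argument of [9]. Suppose that there are at most $M$ nodes $z_i$, and put $q=\prod(x-z_i)$. Then $q/E$ is bounded on $\Omega$, so
$$J_p(P+tq)=\int_\Omega|E|^p(1+tq/E)^p\,d\omega$$
is strictly concave for small $|t|$. This contradicts local minimality. Thus there are at least $M+1$ nodes, and neither band contains more than $M$. In the half-band problem, take $q=x\prod(x^2-z_i^2)$ over the passband nodes if there are fewer than $m$ of them. ■

For $P\in\mathcal C_K$, the interpolation remainder formula gives
$$|E|=S\prod_{i=0}^M|x-z_i|, \tag{2}$$
where $S$ is the modulus of the divided difference of $D$ at $z_0,\dots,z_M,x$. We take $x$ in the interior of a band. The next lemma expresses $S$ through one of Schoenberg's Pólya frequency functions [11].

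*Lemma 1:* Single out a passband node $z$, and let $\xi_0,\dots,\xi_M$ consist of the other nodes and $x$. Let $w$ lie above the stopband points $\xi_i$ and below the passband points $\xi_i$. Let $\rho_w$ be the density of $\sum\varepsilon_i/(\xi_i-w)$, where the $\varepsilon_i$ are independent standard exponential variables. Then
$$S=\prod_i|\xi_i-w|^{-1}\int_0^\infty e^{-(z-w)r}\rho_w(-r)\,dr. \tag{3}$$
Consequently, $S$ strictly decreases when any node moves away from the opposite band.

*Proof:* Fourier inversion gives
$$\frac1{2\pi i}\int_{w+i\mathbb R}\frac{e^{\zeta r}\,d\zeta}{\prod(\xi_i-\zeta)}=\frac{e^{wr}\rho_w(-r)}{\prod(\xi_i-w)}.$$
The left side is independent of the admissible $w$, so we may assume $w<z$. Multiply by $e^{-zr}$ and integrate over $r>0$. Up to sign, the left side becomes the sum of the residues of $1/((z-\zeta)\prod(\xi_i-\zeta))$ at the passband points, which is the divided difference. Monotonicity follows from (3) and its reflection $x\mapsto-x$. ■

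### B. The Maximally Flat Limit

*Theorem 2 (Maximal Flatness):* Fix $M$, $K$ and the band edges. The filter $H_K$ is the unique minimizer of $\int_\Omega\log|E|\,d\omega$ in $\mathcal C_K$. As $p\to0$, minimizers of $J_p$ in $\mathcal C_K$ tend to $H_K$, and optimal half-band filters tend to $H_m$.

*Proof:* For $z\in[-1,1]$,
$$\int_\Omega\log|x-z|\,d\omega=-\pi\log2-\int_{\omega_1}^{\omega_2}\log|x-z|\,d\omega.$$
This does not increase when a node $z$ moves away from the transition band. Together with (2) and Lemma 1, this proves the first assertion.

Let $L(P)$ be the mean of $\log|E|$ over $\Omega$. It is continuous and coercive on $\mathcal C_K$. For a minimizer $P_p$, Jensen's inequality gives
$$L(P_p)\le\frac1p\log\frac{J_p(P_p)}{|\Omega|}\le\frac1p\log\frac{J_p(H_K)}{|\Omega|}\longrightarrow L(H_K).$$
Hence $P_p\to H_K$. The argument also applies to the half-band problem, because $H_m$ is half-band and the optimum lies in $\mathcal C_m$. ■

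### C. The Second-Order Derivative

For the rest of this section we consider the half-band problem. Put
$$e(\omega)=Q(\cos\omega)-1,\qquad \psi(t)=|t|^{p-1}\operatorname{sign}t,\qquad\phi=\psi(e).$$
Integrals are over $[0,\omega_1]$, and functions of $x$ are regarded as functions of $\omega$. Up to a positive factor, the objective is $\frac1p\int|e|^p$. We call $Q$ *regular* if $e$ has $m$ simple zeros in $(0,\omega_1)$.

*Proposition 1:* For $0<p\le1$, every local minimizer is regular.

*Proof:* See Appendix I. ■

Near a regular $Q$, the objective is real analytic in $(Q,p,\omega_1)$. To see this, split the integral at the zeros and map each piece affinely onto $[0,1]$. The stationarity condition is
$$\int\phi\,q\,d\omega=0\qquad(q\in\mathcal O). \tag{4}$$
The Hessian is $B(f,q)=\langle\psi'(e),fq\rangle$. Here $\psi'$ is the distributional derivative, and $\psi'(e)$ is defined near each simple zero by the substitution $t=e(\omega)$. It satisfies
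$$e'\psi'(e)=\phi',\qquad e\,\psi'(e)=(p-1)\phi. \tag{5}$$
For $p<1$, $\psi'(e)$ is negative everywhere off the zeros. Nevertheless, $B$ is positive definite at every regular stationary point.

A regular error has exactly $m$ critical points $0=\theta_1<\dots<\theta_m$ in $[0,\pi/2]$, and they precede its last zero. We call the values $e_k=e(\theta_k)$ its *ripples*. They alternate in sign, with $e_m>0$ and $e_ke''(\theta_k)<0$. Also $e(\omega_1)<0$ and $e'(\omega_1)<0$.

*Theorem 3 (Second-Order Derivative):* Let $0<p\le1$, and let $Q$ be regular and stationary. There are $\lambda_1,\dots,\lambda_m,\eta>0$ such that, for all $f,q\in\mathcal O$,
$$B(f,q)=\sum_{k=1}^m\lambda_kf(\theta_k)q(\theta_k)+\eta f(\omega_1)q(\omega_1). \tag{6}$$

*Proof:* Set $\eta=\phi(\omega_1)/e'(\omega_1)>0$ and $\mathcal L(h)=\langle\psi'(e),h\rangle-\eta h(\omega_1)$. By (5), every smooth $v$ with $v(0)=0$ satisfies
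$$\mathcal L(e'v)=-\int\phi\,v'\,d\omega. \tag{7}$$
With $x_k=\cos\theta_k$, define
$$v_k=\frac{x\sin\omega}{x_k^2-x^2}=\frac{\cot(\omega-\theta_k)+\cot(\omega+\theta_k)}2,\qquad q_k=e'v_k.$$
Then $q_k\in\mathcal O$, $q_k(\theta_j)=0$ for $j\ne k$, and $e_kq_k(\theta_k)<0$. In particular, the $q_k$ form a basis of $\mathcal O$.

If $f\in\mathcal O$ vanishes at $\theta_k$, then $v_kf$ is $\sin\omega$ times an even polynomial in $x$ of degree at most $2m-2$. Its derivative lies in $\mathcal O$, so $\mathcal L(q_kf)=0$ by (4) and (7). Therefore there is a constant $d_k$ with
$$\mathcal L(q_kf)=d_kf(\theta_k)\qquad(f\in\mathcal O).$$
This gives (6) with $\lambda_k=d_k/q_k(\theta_k)$. It remains to show that $d_ke_k<0$.

Choose $f=Q-x/x_k=e+(1-x/x_k)$, so that $f(\theta_k)=e_k$. By (4) and (5),
$$\mathcal L(q_ke)=-|e(\omega_1)|^pv_k(\omega_1)\le0.$$
The derivative of the smooth function $v_k\cdot(1-x/x_k)$ is $x/x_k-g(x)$, where
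$$g(x)=\frac{x_k}{x+x_k}+\frac{1-x_k^2}{(x+x_k)^2}.$$
Hence (4) and (7) give $d_ke_k\le\int\phi\,g\,d\omega$.

Let $q\in\mathcal O$ interpolate $g$ at the passband nodes $z_1,\dots,z_m$. Then $g-q$ equals $x\prod(x^2-z_j^2)$ times an $m$th divided difference of $g(\sqrt y)/\sqrt y$. That function is strictly completely monotone, so the divided difference has sign $(-1)^m$. The same holds with $g$ replaced by $1$, in which case the remainder is $-e$. Thus $g-q$ has the sign of $-e$, and
$$\int\phi\,g\,d\omega=\int\phi\,(g-q)\,d\omega<0.\qquad■$$

### D. The Problem of Uniqueness

*Theorem 4 (Uniqueness):* For every $m\ge1$, $0<\omega_1\le\pi/2$ and $0<p\le1$, the half-band problem has exactly one local minimizer. It is the only regular stationary point, it is real analytic in $p$, and it tends to $H_m$ as $p\to0$. When $\omega_1=\pi/2$, every $|e_k|$ strictly decreases as $p$ decreases.

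*Proof:* We continue an arbitrary regular stationary point to a convex problem. The ripples grow along the way, which prevents the zeros from colliding.

Let $\sigma_k$ be the positive measure $-v_k'\,d\omega$ on $[0,\omega_1]$, plus a mass $v_k(\omega_1)$ at $\omega_1$. If $\Psi$ is locally absolutely continuous and is smooth away from $0$, integration by parts gives
$$\int\Psi'(e)q_k\,d\omega=\int\big(\Psi(e)-\Psi(e_k)\big)\,d\sigma_k. \tag{8}$$
At a regular stationary point, therefore,
$$\int\big(|e|^p-|e_k|^p\big)\,d\sigma_k=0. \tag{9}$$
Beyond the last zero, $-1\le e\le0$. Applying (9) to the largest ripple thus shows that $|e|\le1$ on $[0,\pi/2]$.

By Theorem 3 and the implicit function theorem, the point lies on a locally unique analytic branch. A dot denotes differentiation along it.

First increase $\omega_1<\pi/2$ with $p$ fixed. Differentiating (4) gives $B(\dot Q,q)=|\phi(\omega_1)|q(\omega_1)$. Hence $\dot Q\ne0$, and the choice $q=\dot Q$ shows that $\dot Q(\omega_1)>0$. By (6), there is a constant $t$ with
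$$\sum_k\lambda_k\dot Q(\theta_k)q(\theta_k)=t\,q(\omega_1)\qquad(q\in\mathcal O).$$
Taking $q=\dot Q$ gives $t>0$. Taking $q=q_k$, and using $q_k(\omega_1)<0$ and $e_kq_k(\theta_k)<0$, gives $e_k\dot Q(\theta_k)>0$. Since $e'(\theta_k)=0$, every $|e_k|$ increases.

Next fix $\omega_1=\pi/2$ and increase $p$. The last term of (6) vanishes, so
$$\lambda_k\dot Q(\theta_k)q_k(\theta_k)=-\int\phi\log|e|\,q_k\,d\omega.$$
Apply (8) with $\Psi(t)=(s\log s-s)/p^2$, where $s=|t|^p$. This is strictly convex in $s$, so (9) shows that the last integral is positive. Again every $|e_k|$ increases.

Now move $\omega_1$ up to $\pi/2$, and then $p$ up to $1$. Along the branch, $Q$ is bounded and the ripples are bounded away from zero. The error of any limit point therefore has $m$ sign changes in $(0,\pi/2)$. These zeros are simple, since $Q-1$ has at most $m$ positive zeros, and they lie in $(0,\omega_1]$. Their simplicity lets (4) pass to the limit. If one of them were $\omega_1$, some $q\in\mathcal O$ would have the sign of $e$ throughout the open passband, contrary to (4). Thus every limit point is regular and stationary, and the branch extends over the whole path.

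At $p=1$ the objective is convex, so a stationary point with positive definite Hessian is its only stationary point. Distinct branches cannot merge, by local uniqueness. Hence there was at most one regular stationary point at the start. Proposition 1, the existence of a global minimizer, and Theorem 2 complete the proof. ■

## IV. Ripple and Transition Width

We return to general low-pass filters, with $\omega_1=\omega_2=\omega_c$. The transition region is now chosen by the criterion itself.

### A. The Limiting Envelope

For $0\le c\le\pi/2$, let $\beta$ be the lowest eigenvalue of
$$Y''+\Big(c^2+\frac{\beta}{1-s^2}\Big)Y=0,\qquad Y(\pm1)=0, \tag{10}$$
and normalize the eigenfunction by $Y(0)=1$. The function $Y/\sqrt{1-s^2}$ is a prolate spheroidal function of order one. We choose $c$ so that
$$I:=\int_0^\infty\frac{dt}{Y(it)^2}=\frac{\pi\beta}{Y'(1)^2}. \tag{11}$$
Let $Z$ solve the same differential equation with $Z(0)=0$ and $Z'(0)=1$, continued through the upper half-plane to the real axis. Define
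$$u(s)=\left|\frac{Z(s)}s\right|^2\quad(s\in\mathbb R),\qquad\gamma=\frac1{Y'(1)^2}. \tag{12}$$

*Proposition 2:* Equation (11) has a root $c\in(0,\pi/2)$. For any such root, $u$ is even, positive, continuous and strictly decreasing on $[0,\infty)$. Moreover, $u(0)=1$, $u(1)=\gamma$, $\int_{\mathbb R}u=\pi I$, and $s^2u(s)$ decreases to a positive limit on $[1,\infty)$.

*Proof:* See Appendix II. ■

### B. The Shape of the Optimal Filter

For a filter in $\mathcal C_K$, let $\omega_-\le\omega_c\le\omega_+$ be the frequencies of the innermost passband and stopband nodes. The amplitude falls monotonically from $1$ to $0$ between them. The *peak ripple* $\delta$ is the supremum of $|E|$ outside $[\omega_-,\omega_+]$. In particular, $-\delta\le A\le1+\delta$ everywhere.

*Theorem 5 (Ripple and Transition Width):* Fix $\omega_1=\omega_2=\omega_c\in(0,\pi)$. Let $p\to0$ and $pM\to\infty$, and put $\ell=2c/(pM)$. For any choice of global minimizers of (1):

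1. $|E(\omega_c+\ell s)|^p\to u(s)$ in $L_1(\mathbb R)$, where $E$ is extended by zero outside $[0,\pi]$;
2. $(\omega_\pm-\omega_c)/\ell\to\pm1$;
3. $\delta^p\to\gamma$.

The same conclusions hold for the half-band optimum when $\omega_c=\pi/2$.

*Proof:* See Appendix III. ■

The proof applies to every root of (11), so part 2 shows that the root is unique. The power series of $Y$ gives $c\approx1.32$, $\beta\approx0.60$, $I\approx0.67$ and $\gamma\approx0.35$. These decimals are not used in the proofs.

Since $M$ may grow arbitrarily fast, the upper limit of the Gibbs overshoot as $M\to\infty$ is at most $(\gamma+o(1))^{1/p}$ as $p\to0$. Eliminating $p$ between parts 2 and 3 also gives an order formula in the regime of the theorem:
$$M\sim\frac{4c}{\log(1/\gamma)}\cdot\frac{\log(1/\delta)}{\omega_+-\omega_-}. \tag{13}$$
The constant is about $5.0$. The corresponding constant for bandlimited minimax approximation of a step is $2$ [12]. In return for the higher order, the envelope $u$ keeps decreasing through both bands.

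## V. Discussion

For half-band filters, the maximally flat design is the endpoint $p=0$ of the family that contains the $L_1$ and least-squares designs. The nonconvex part of this family has no false minima. By Theorem 3, Newton's method converges quadratically near each of its members, and following the branch downward from $p=1$ yields the global optimum.

All our results assume unit weighting, and Theorem 5 does not cover a prescribed transition band. We have proved uniqueness only for half-band filters. It cannot hold verbatim without that constraint, because the constants $0$ and $1$ are then local minimizers for every $p<1$. Whether each class $\mathcal C_K$ contains at most one local minimizer remains open.

## Appendix I: Proof of Proposition 1

For $p=1$, condition (4) is necessary and forces $m$ sign changes. Let $p<1$. By Theorem 1 there are $m$ passband nodes $z_j>0$. Put $N(y)=\prod(z_j^2-y)$. Interpolating under the integral in $y^{-1/2}=\frac2\pi\int_0^\infty(y+t^2)^{-1}dt$ gives
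$$1-Q(x)=\frac{2x}\pi\int_0^\infty\frac{N(x^2)}{N(-t^2)}\,\frac{dt}{x^2+t^2}. \tag{14}$$
If $Q$ is not regular, choose one of the following functions:

- $v(y)=y/(y-z^2)^2$, if $z$ is a multiple interior node;
- $v(y)=y/(1-y)$, if $1$ is a node;
- $v(y)=1/(y-\cos^2\omega_1)$, if $\cos\omega_1$ is a node.

Replacing $N$ by $N(1-\epsilon v)$, with $\epsilon>0$ small, perturbs the nodes slightly. It increases $N(-t^2)$, because $v<0$ on the negative axis. By (14), the change in $\int|e|^p$ is at most
$$\Delta=\int|e|^p\big(|1-\epsilon v(x^2)|^p-1\big)\,d\omega.$$
On the passband $v\ge0$. We show that $\Delta<0$ for small $\epsilon$.

If $|e|^pv$ is integrable, the bound $\big||1-s|^p-1\big|\le s$ for $s\ge0$ gives $\Delta/\epsilon\to-p\int|e|^pv<0$. This covers the third choice of $v$. In the other two, $v$ has a double pole in $\omega$ at a zero of $e$ of order $k\ge2$, so only the cases $kp\le1$ remain.

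If $kp=1$, the region $\epsilon v\ge1$ contributes $O(\epsilon)$. The rest contributes at most $-p\epsilon\int_{\epsilon v<1}|e|^pv$, and this last integral diverges as $\epsilon\to0$.

If $kp<1$, rescaling by $\sqrt\epsilon$ and dominated convergence show that $\epsilon^{-(kp+1)/2}\Delta$ tends to a positive multiple of $T(1)$, where
$$T(a)=\int_0^\infty r^{kp}\big(|1-ar^{-2}|^p-1\big)\,dr=a^{(kp+1)/2}T(1).$$
Differentiate at $a=1$ and substitute $r\mapsto1/r$ on $(0,1)$. This gives
$$\frac{kp+1}2\,T(1)=-p\int_1^\infty\big(r^{(k-2)p}-r^{-kp}\big)(r^2-1)^{p-1}\,dr<0.$$
In every case $Q$ is not a local minimizer. ■

## Appendix II: Proof of Proposition 2 and an Extremal Property

*The choice of $c$.* The Rayleigh quotient shows that $\beta$ is continuous in $c$ and positive for $c<\pi/2$. The eigenfunction is even and positive on $(-1,1)$. It is the analytic Frobenius solution at both $\pm1$, and so it is entire, of exponential type.

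All zeros of $Y$ are real. We use the Green transform [13]. Suppose $Y(1+d)=0$ with $\operatorname{Im}d>0$, and let $y(t)=Y(1+td)$. Multiplying its differential equation by $\bar y/d$ and integrating gives
$$-\frac1d\int_0^1|y'|^2dt+c^2d\int_0^1|y|^2dt-\beta\int_0^1\frac{|y|^2\,dt}{t(2+td)}=0.$$
The imaginary part of the left side is positive, a contradiction.

The Hadamard product now gives $Y(it)\ge1+t^2$, so both sides of (11) are continuous in $c$. At $c=0$ we have $Y=1-s^2$ and $\beta=2$, and the two sides are $\pi/4$ and $\pi/2$. At $c=\pi/2$ we have $\beta=0<I$. Hence a root exists. Fix one.

*The second solution.* In the upper half-plane put
$$h(s)=-\frac iI\int_0^sY^{-2},\qquad\text{so that}\qquad Z=iIYh.$$
The residue of $Y^{-2}$ at $1$ is $-\beta/(2Y'(1)^2)$. Its residues at zeros other than $\pm1$ vanish, because $Y''=0$ there. By (11), $\operatorname{Re}h$ equals $0$ on $(-1,1)$ and $1/2$ on the two outer rays, apart from poles. Also $h(it)\to1$ as $t\to\infty$.

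It follows that the solution $Z_1=Z-iIY$ equals $\bar Z$ on the outer rays, and that $Z_1/Y\to0$ along the imaginary axis. The coefficient in (10) is $c^2+O(s^{-2})$. By the standard theory of irregular singular points [14, Ch. 7], all solutions are $O(e^{c\operatorname{Im}s})$ in the closed upper half-plane, and $Z_1\sim be^{ics}$ there for some $b\ne0$. The bounded function $Ze^{ics}$ tends to $\bar b$ at both ends of the real axis. By Lindelöf's theorem, $Z\sim\bar be^{-ics}$ throughout the half-plane.

Thus $h=(1-Z_1/Z)^{-1}$ is uniformly bounded on a sequence of expanding semicircles. Near a real pole $s_0$, its leading term is a positive multiple of $i/(s-s_0)$, and its real part is bounded below. The minimum principle gives $\operatorname{Re}h>0$, so $Z$ has no zeros in the open half-plane. It has no nonzero real zeros either. On $(0,1]$ this follows from $Z=Y\int_0^sY^{-2}$. On the outer rays it follows from $\operatorname{Im}Z=IY/2$ and $YZ'-Y'Z=1$.

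*The envelope.* Put $U_*=2\log|Z/s|$ in the closed upper half-plane and extend it by reflection. It is continuous, harmonic off the outer rays, and equal to $2c|\operatorname{Im}s|-2\log|s|+O(1)$ at infinity. On the outer rays its upward derivative is $-2\operatorname{Im}(Z'/Z)=I/|Z|^2>0$. Hence it is subharmonic, and Hadamard's representation gives
$$U_*(s)=\int_1^\infty\log\Big|1-\frac{s^2}{r^2}\Big|\,d\mu(r),\qquad d\mu=\frac{I\,dr}{\pi|Z(r)|^2}\quad(|r|>1). \tag{15}$$
The density of $\mu$ is bounded and positive on the outer rays. By (15), $u=e^{U_*}$ strictly decreases on $[0,1]$, from $1$ to $Z(1)^2=\gamma$.

For $r>1$, the Green transform of $Z_1$ along the vertical ray from $r$ gives
$$-\operatorname{Re}\big(\overline{Z_1(r)}Z_1'(r)\big)=\int_0^\infty\operatorname{Im}\frac\beta{1-(r+it)^2}\,|Z_1(r+it)|^2dt>0.$$
Therefore $r^2u(r)=|Z_1(r)|^2$ decreases to $|b|^2$.

Finally, $G=ZZ_1/s^2$ has real part $u$ on the real axis, has principal part $-iI/s$ at $0$, and is $O(s^{-2})$ at infinity. Hence
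$$G(s)+\frac{iI}s=\frac i\pi\int_{\mathbb R}\frac{u(t)\,dt}{s-t}. \tag{16}$$
Letting $s\to i\infty$ gives $\int u=\pi I$. This proves Proposition 2. ■

Define $V(s)=\int u(t)\log|1-t/s|\,dt$. It tends to zero at infinity, and (16) gives $V'=\pi\operatorname{Im}G$ on the real axis. Thus, for real $s$,
$$V(s)=\pi I\int_{|s|}^1\frac{Y(t)Z(t)}{t^2}\,dt>0\quad(0<|s|<1),\qquad V(s)=0\quad(|s|\ge1). \tag{17}$$

*Lemma 2:* Let $U$ be subharmonic in $\mathbb C$, symmetric about $\mathbb R$, harmonic off $\mathbb R$, and nondecreasing in $|\operatorname{Im}s|$. Suppose that $U\le C+2c|\operatorname{Im}s|$ and $U(0)\ge0$. Then $\int_{\mathbb R}e^U\ge\pi I$, with equality only for $U=U_*$.

*Proof:* Let $k_y$ be the Poisson kernel of the half-plane. We have $\int|U(s)|(1+s^2)^{-1}ds<\infty$ and $U(s+iy)=(k_y*U)(s)+\sigma y$, with $\sigma\le2c$. Also $V(s+iy)=(k_y*V)(s)$, and the definition of $V$ gives $\partial_yV=\pi\,k_y*u-\pi^2I\,k_y$. By Fubini's theorem,
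$$0\le\int V(s)\,\partial_yU(s+iy)\,ds=\sigma\int V+\pi\int U\,(k_y*u)-\pi^2I\,\big(U(iy)-\sigma y\big).$$
Let $y\to0$, using $U(iy)\ge0$ and $k_y*u\le C/(1+s^2)$. We obtain $\pi\int uU\ge-\sigma\int V$.

For $U_*$ this is an equality with $\sigma=2c$, because $U_*(0)=0$ and $\partial_yU_*$ tends boundedly to zero on $(-1,1)$. Consequently,
$$\pi\int u\,(U-U_*)\ge(2c-\sigma)\int V\ge0.$$
Now integrate $e^U\ge u+u(U-U_*)$. Equality forces $U=U_*$ almost everywhere on $\mathbb R$ and $\sigma=2c$, and hence $U=U_*$. ■

## Appendix III: Proof of Theorem 5

We use three known facts.

- **(F1)** Suppose that subharmonic functions $U_n$ are locally uniformly bounded above, and that $U_n(s_n)$ is bounded below for some bounded sequence $s_n$. Then a subsequence converges in $L_{1,\rm loc}(\mathbb C)$ to a subharmonic $U$, the Riesz measures converge vaguely, and $\limsup U_n(t_n)\le U(t)$ whenever $t_n\to t$ [15, Thm. 4.1.9]. By the Riesz decomposition, convergence also holds in $L_{1,\rm loc}(\mathbb R)$.
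- **(F2)** A trigonometric polynomial $T$ of degree $n$ satisfies $\|T\|_\infty^p\le C(1+pn)\int_{-\pi}^\pi|T|^p$ for all $p>0$, with $C$ absolute [16].
- **(F3)** A log-concave density with mean $0$ and variance $1$ is at most $1$, and is at least an absolute positive constant on a fixed neighborhood of $0$ [17, Sec. 5].

It suffices to prove the assertions along a subsequence of any given sequence.

*Step 1: An upper bound for the minimum.* Define $r_j>1$ by $\mu([1,r_j])=jp$, and put $F(s)=\prod_{j\ge1}(1-s^2/r_j^2)$. The counting function of the $r_j$ lies between $\mu([1,r])/p-1$ and $\mu([1,r])/p$. Thus $\log F(it)\le U_*(it)/p$, and $F$ has exponential type at most $2c/p$.

For real $s$, put $\Lambda=\log((2+|s|)/p)$ and truncate $r\mapsto\log|1-s^2/r^2|$ from below at $-\Lambda$. This increases its integral against $\mu/p$ by at most $C$. The truncated function has total variation at most $4\Lambda$ on $[1,\infty)$. Integration by parts therefore gives
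$$|F(s)|\le Cp^{-4}(2+|s|)^4u(s)^{1/p}. \tag{18}$$
On $[-1,1]$ we have $F\ge\max(0,1-Cs^2/p)$. Since $\gamma<1$, (18) shows that $\int F\ge\sqrt p/C$ for small $p$. By the monotonicity statements in Proposition 2,
$$\tau(s):=\frac{\big|\int_{|s|}^\infty F\big|}{\int F}\le Cp^{-5}(2+|s|)^5u(s)^{1/p}.$$
Dominated convergence gives $\int\tau^p\le\pi I+o(1)$.

Convolve the even periodic extension of $D$ with $F(\omega/\ell)$, normalized to have integral one. The result is a cosine polynomial of degree at most $M$, and it is half-band if $\omega_c=\pi/2$. Its error is bounded by the sum of the translates of $\tau(\omega/\ell)$ to the jumps of $D$. Since $t^p$ is subadditive, the optimum in either problem satisfies
$$J_p\le\ell\,(\pi I+o(1)). \tag{19}$$
As $\ell\to0$, the optimum is eventually nonconstant, and Theorem 1 applies.

*Step 2: Compactness.* Apply (F2) to $T=A(1-A)$, using $|T|\le|E|(1+\|A\|_\infty)$ and (19). This gives $\|A\|_\infty^p\le C$. Put
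$$e_p(s)=E(\omega_c+\ell s),\qquad U_p(s)=p\log\big|A'(\omega_c+\ell s)/M\big|.$$
Bernstein's inequality gives $U_p\le C+2c|\operatorname{Im}s|$. All zeros of $A'$ are real, so $U_p$ is harmonic off $\mathbb R$ and nondecreasing in $|\operatorname{Im}s|$.

If $A(\omega_c)\ge1/2$, move right from $s=0$ until $A=1/4$. Otherwise move left until $A=3/4$. On the interval traversed, $|e_p|\ge1/4$, so its length is bounded by (19). The mean value theorem gives a point $s_p$ in it with $U_p(s_p)\ge p\log(p/C)\to0$. By (F1), we may assume that $s_p\to s_0$ and $U_p\to U$, with $U(s_0)\ge0$.

*Step 3: The envelope.* Fix a bounded interval and $\epsilon>0$. The Riesz masses are locally bounded, so $e_p$ has $O(1/p)$ monotone pieces there. Since $|e_p|\le C^{1/p}$, the total variation of $\operatorname{arsinh}(\epsilon^{-1/p}e_p)$ is $O(p^{-2})$. Outside a set of measure $O(p)$, we therefore have
$$|e_p'|\le p^{-3}\big(|e_p|+\epsilon^{1/p}\big).$$
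Because $e^{U_p}=|p\,e_p'/(2c)|^p$ and $\epsilon$ is arbitrary, it follows that
$$\big(e^U-|e_p|^p\big)_+\to0\quad\text{in }L_{1,\rm loc}(\mathbb R). \tag{20}$$
By (19), $\int e^U\le\pi I$. Lemma 2 now gives $U(s)=U_*(s-s_0)$, and then (19) and (20) give $|e_p|^p\to u(\cdot-s_0)$ in $L_1(\mathbb R)$. Between $0$ and $s_p$ we have $|e_p|^p\ge4^{-p}$, whereas $u<1$ away from $0$. Thus $s_0=0$, which proves part 1.

*Step 4: The transition.* The Riesz measures tend to $\mu$. By interlacing, every fixed interval in $|s|>1$ contains a number of nodes of order $1/p$. It remains to exclude stray nodes inside $(-1,1)$.

Use the affine coordinate
$$X=\frac{\cos\omega-\cos\omega_c}{\ell\sin\omega_c},$$
which tends smoothly to $-s$ on bounded sets. Suppose that a passband node $z$ tends to $a\in[0,1)$ in this coordinate. Move it to $X=2$ and keep the other nodes. We show that this lowers $J_p$.

Apply Lemma 1 in the coordinate $X$. Let $w$ be the maximum point of the concave function $\sum\log|X-\xi_i|$ in the gap between the two groups of points $\xi_i$. Then $\rho_w$ has mean zero. The closure of the gap contains $0$, and its endpoints stay bounded.

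We claim that $w\to0$, uniformly in the evaluation point $x$. The counting functions of the $\xi_i$ and of the zeros of $P'$ differ by a bounded amount. Their logarithmic potentials therefore differ by the Hilbert transform of a uniformly bounded function, which is locally bounded in $L_1$ modulo constants. Hence $p\sum\log|X-\xi_i|$ tends to $U_*$ in $L_{1,\rm loc}(\mathbb R)$ modulo constants, uniformly in $x$. The former function increases as $X$ moves from $0$ to $w$, whereas $U_*$ strictly decreases away from $0$. This proves the claim.

The density $\rho_w$ is log-concave, being a convolution of exponential densities. Its variance $\sum(\xi_i-w)^{-2}$ tends to infinity. By (F3) and concavity of $\log\rho_w$, the ratio $\rho_w(-r)/\rho_w(0)$ is bounded and tends to $1$ locally uniformly in $r$. Dominated convergence and Fatou's lemma in (3) give, uniformly in $x$,
$$\limsup\frac{S_{\rm new}}S\le\frac a2.$$
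Fix $\alpha>a/2$. By (2), eventually $|E_{\rm new}|\le R_p|E|$, where $R_p=\alpha|X-2|/|X-z|$. The functions $(R_p^p-1)/p$ are uniformly bounded for $|s|\ge4$ and are bounded in $L_2[-4,4]$. Part 1 and the bound $|e_p|^p\le C$ therefore give
$$\limsup\frac{J_p(P_{\rm new})-J_p(P)}{p\ell}\le\int u(s)\log\frac{\alpha|s+2|}{|s+a|}\,ds.$$
If $a=0$, the right side is negative for small $\alpha$. If $a>0$, it equals
$$\pi I\log(2\alpha/a)+V(2)-V(a),$$
which by (17) is negative for $\alpha$ close to $a/2$. Both cases contradict optimality.

Stopband nodes are treated by reflection. In the half-band problem, move the node and then its mirror image. The same estimate applies to each move, the resulting filter is half-band, and the limiting upper bound doubles. This proves part 2.

*Step 5: The peak ripple.* Parts 1 and 2 give $\liminf\delta^p\ge u(1)=\gamma$. Let $t_p$ be the scaled position of the peak.

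Suppose that $|t_p|\to\infty$. Apply (F1) to $p\log|A-d|$ in the scaled variable centered at $t_p$, where $d\in\{0,1\}$ is the desired value there. It follows that $|e_p|^p$ has mass bounded away from zero within distance $1$ of $t_p$. This contradicts part 1.

We may thus assume that $t_p\to t$, and part 2 gives $|t|\ge1$. There is a zero of $e_p$ within $o(1)$ of $t_p$. The mean value theorem and (F1) yield
$$\limsup\delta^p\le e^{U_*(t)}\le u(1)=\gamma.$$
This proves part 3. ■
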